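# Worst-Case Modulation–Estimation over Gaussian Interference Channels: Unbounded Gaps Between Maximal-Error and Average-Error Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $d$ transmitters modulates one component of a vector parameter, to be estimated by its own receiver across a real Gaussian interference channel. With deterministic modulators and a worst-case outage constraint, the best weak-noise exponent is determined by the maximal-error capacity region. We show that this region can be far smaller than the average-error region, because interfering amplitudes add where ordinarily only powers do.

1. Under an explicit weak-interference condition, we find the entire region to within 2.6 nats per link, for any $d$. In a weak-interference, high-SNR limit, we find the largest common rate to within $o(1)$.
2. If all cross gains equal $1/(rd)$ for a fixed integer $r$, and the SNR $P$ satisfies $1\ll P\ll d$, the common rate tends to $\ln(1+r)$. Its average-error counterpart tends to infinity.
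3. On a growing planar grid with path-loss exponent $\beta>2$, the average-error common rate stays bounded away from zero. The maximal-error common rate does so if and only if $\beta>4$.
4. With $d=m^2$ links and cross gains $1/m$, there are at most $\sqrt d$ degrees of freedom under maximal error, and at least $d/(4\ln 2d)$ under average error.

## 1 Introduction

Consider $d$ links that share a medium for $n$ channel uses. Transmitter $i$ observes a parameter $u_i\in[0,1]$ and sends $\mathbf x_i=f_{n,i}(u_i)\in\mathbb R^n$, where $\|\mathbf x_i\|^2\le nP_i$. Receiver $i$ estimates $u_i$ from

$$\mathbf Y_i=\mathbf x_i+\sum_{j\ne i}h_{ij}\mathbf x_j+\mathbf Z_i,\qquad i=1,\dots,d. \tag{1}$$

The gains $h_{ij}$ are known real numbers, and $\mathbf Z_i$ is standard Gaussian noise. How fast can the estimation errors decay with $n$, if anomalous errors must be rare for every value of $\mathbf u=(u_1,\dots,u_d)$?

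For a single link, the separation of weak-noise errors from anomalous errors (outage) was formalized in [9] and [12]. Merhav [13] extended it to vector parameters and found that the optimal exponent is obtained by dividing the channel capacity among the components. That paper also considers separately modulated components on a multiple-access channel (see also [17]), and it proposes the interference channel for future study.

One might expect the answer for (1) to be given by the usual capacity region. However, the criterion of [13] is a supremum over $\mathbf u$, and its modulators are deterministic. The relevant object is therefore the capacity region under the *maximal* error probability.

On one link this makes no difference, since bad codewords can be expurgated. In a network, it is combinations of codewords that are bad, and separate transmitters cannot discard a combination. Dueck [5] showed by a discrete example that the two regions can differ. Maximal-error regions have remained difficult to determine, even for simple discrete channels [1].

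The standard theory of the channel (1) concerns average error. Treating interference as noise is approximately optimal when interference is weak, with a gap logarithmic in $d$ [8]. For almost all gains there are $d/2$ degrees of freedom [14]. For nonzero rational gains and $d\ge3$ there are fewer, as Etkin and Ordentlich [6] proved using additive combinatorics (see also [18]).

This paper shows that the maximal-error theory differs at the level of scaling laws and degrees of freedom. We know of no earlier Gaussian network in which the two criteria were shown to differ by an unbounded amount.

The mechanism is coherent addition. Independent interferers of power $P$ contribute a total power $P\sum_jh_{ij}^2$. For exceptional combinations of messages, their signals may line up and contribute $P(\sum_j|h_{ij}|)^2$. The task is to show that no choice of codebooks avoids the resulting loss, including structured codebooks designed for interference alignment. We do this by studying the set of all possible interference vectors, which is a Minkowski sum of scaled codebooks.

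Section 2 formulates the problem. Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Notation, Problem Formulation and Assumptions

### 2.1 Notation

Rates are in nats, $C(x)=\frac12\ln(1+x)$, and $[x]_+=\max\{x,0\}$. The binary entropy function is $H_2$, and differential entropy is $\mathsf h$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

Sums of sets are Minkowski sums. The volume of $E\subset\mathbb R^n$ is $|E|$, and the cardinality of a finite set is $\#E$. The ball of radius $\sqrt n$ about the origin is $B$. A convex body is a compact convex set with nonempty interior.

Put $g_{ij}=|h_{ij}|$ for $i\ne j$, and $g_{ii}=0$. The matrix $G=(g_{ij})$ has spectral radius $\lambda(G)$ and largest row sum

$$\alpha=\max_i\sum_jg_{ij}.$$

### 2.2 Problem Formulation and Assumptions

Following [13], a system consists of deterministic modulators, estimators $\hat u_i(\mathbf Y_i)$, and outage events $\mathcal O_n(\mathbf u)$ in the space of noise vectors. It must satisfy $\sup_{\mathbf u}\Pr\{\mathcal O_n(\mathbf u)\}\to0$. Given $q\ge1$ and real $a_1,\dots,a_d$, its weak-noise exponent is

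$$\liminf_{n\to\infty}-\frac1n\ln\sup_{\mathbf u}\mathbf E\Big\{\sum_ie^{-na_i}|\hat u_i-u_i|^q\,\Big|\,\mathcal O_n^{\rm c}(\mathbf u)\Big\}.$$

Let $E^*$ be the supremum of this quantity over all systems. We impose no regularity conditions on the modulators or the outage events.

A code consists of deterministic encoders that obey the power constraints, and one decoder per receiver. Link $i$ has $M_i=\lceil e^{nR_i}\rceil$ messages. Let $\mathcal C_{\max}$ be the closure of the set of rate vectors for which the error probability can tend to zero uniformly over all message tuples.

When all $P_i=P$, let $C_{\max}$ be the largest $R$ such that $(R,\dots,R)\in\mathcal C_{\max}$. Let $C_{\rm av}$ be its average-error analogue. The limit $n\to\infty$ is always taken before any limit in $d$, $P$ or the gains.

The following reduction is of a familiar kind (compare [11]).

**Lemma 1.** $E^*=\max_{\mathbf R\in\mathcal C_{\max}}\min_i(a_i+qR_i)$.

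*Proof.* For achievability, quantize $u_i$ uniformly to $M_i$ levels, encode the index, and define outage as a decoding error. Outside outage, the cost is at most $\sum_ie^{-na_i}M_i^{-q}$.

Conversely, suppose a system has exponent larger than $E$. Put $R_i=[E-a_i]_+/q$. Restrict $u_i$ to a grid of $M_i$ points with spacing $1/M_i$, and decode by rounding $\hat u_i$ to the grid. A decoding error costs at least $e^{-nE-o(n)}$. By Markov's inequality, its probability given no outage tends to zero uniformly. Hence $\mathbf R\in\mathcal C_{\max}$, and $\min_i(a_i+qR_i)\ge E$. ∎

Thus $E^*=qC_{\max}$ when the powers are equal and all $a_i=0$. If outage and cost are instead averaged over a uniform prior, the same scheme attains every exponent below $qC_{\rm av}$. For later comparison, treating interference as noise gives the standard bound

$$C_{\rm av}\ge\min_iC\Big(\frac{P}{1+P\sum_jg_{ij}^2}\Big). \tag{2}$$

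## 3 Main Results

The first theorem requires no symmetry and allows arbitrary signs. For amplitudes $\xi_i\in[0,\sqrt{P_i}]$, define

$$r_i(\boldsymbol\xi)=\ln\Big(1+\frac{\xi_i}{1+\sum_jg_{ij}\xi_j}\Big).$$

**Theorem 1 (weak interference).**

*(a) Suppose that for every $i$,*

$$\sum_jg_{ij}\sqrt{P_j}\le\sqrt{P_i}\qquad\text{and}\qquad\sum_jg_{ij}\Big(2+\sum_kg_{jk}\sqrt{P_k}\Big)\le1. \tag{3}$$

*Then for every $\boldsymbol\xi$, the rate vector with components $[r_i(\boldsymbol\xi)-\ln3]_+$ belongs to $\mathcal C_{\max}$. Conversely, for every $\mathbf R\in\mathcal C_{\max}$ there is a $\boldsymbol\xi$ such that $R_i\le r_i(\boldsymbol\xi)+\frac12\ln20$ for all $i$. The two bounds differ by less than 2.6 nats per link.*

*(b) If all $P_i=P$, $\alpha<1$ and $\lambda(G)>0$, then*

$$C_{\max}\le\ln\frac1{\lambda(G)}+C\Big(\frac{\alpha^4P}{(1-\alpha)^2}\Big). \tag{4}$$

*If $G=tG_0$ for a fixed irreducible matrix $G_0$, and $P=t^{-\kappa}$ with $2<\kappa<4$, then as $t\to0$,*

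$$C_{\max}=\ln\frac1{\lambda(G)}+o(1).$$

The next two theorems cover interference whose total amplitude is comparable to the desired signal, or much larger.

**Theorem 2 (many weak interferers).** *Let $P_i=P$, and let $g_{ij}=b/d$ for all $i\ne j$, where $b>0$. Then*

$$C_{\max}\le C\Big(\frac{4b^2P}{d}\Big)+\begin{cases}\ln(1+1/b)&\text{if the gains are positive,}\\ \operatorname{arccosh}(1+1/b)&\text{for arbitrary signs.}\end{cases}$$

*Now fix $b$, put $r=\lceil1/b\rceil$, and let $P\to\infty$ with $P/d\to0$. Then, for arbitrary signs,*

$$C_{\rm av}=C(P)-o(1),\qquad \liminf C_{\max}\ge\frac{\ln(1+r)}{rb}.$$

*In particular, if the gains are positive and $1/b$ is an integer, then $C_{\max}\to\ln(1+1/b)$.*

**Theorem 3 (path loss).** *Index $d=N^2$ links by the points of an $N\times N$ grid, where $N$ is a power of two. Suppose that $P_i=P$ and*

$$c_1\|i-j\|_\infty^{-\beta/2}\le g_{ij}\le c_2\|i-j\|_\infty^{-\beta/2}\qquad(i\ne j),$$

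*where $P,c_1,c_2>0$ and $\beta>2$ are fixed. As $d\to\infty$, $C_{\rm av}\asymp1$, and the following hold.*

*(a) For arbitrary signs, $C_{\max}\asymp1$ if $\beta>4$, and $C_{\max}\to0$ if $\beta\le4$.*

*(b) For positive gains, $C_{\max}\asymp1/\ln d$ if $\beta=4$, and $C_{\max}\asymp d^{\beta/4-1}$ if $8/3\le\beta<4$.*

In the last theorem, the network is fixed and only the SNR grows.

**Theorem 4 (degrees of freedom).** *Fix integers $d\ge m\ge2$. Let $h_{ij}=1/m$ for all $i\ne j$, and let $P_i=P\to\infty$. Then*

$$\Big(\frac m{\log_2(2m)}-o(1)\Big)C(P)\le d\,C_{\max}\le m\,C(P)+O(1).$$

*The upper bound holds for the sum of the components of every vector in $\mathcal C_{\max}$. If $d\le m^2$, then*

$$d\,C_{\rm av}\ge\frac{d}{4\ln(m+d)}\,C(P)-O(1).$$

We discuss these statements before proving them.

**The achievability.** The maximal-error schemes are classical. They use either sphere packing or pulse-amplitude modulation whose spacing survives the peak interference, as in the peak-distortion criterion of [10]. The new content is that, in the regimes above, codes of unlimited length and complexity do little or no better.

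**The converse.** A code with small maximal error remains reliable when the messages are dependent. We may therefore coordinate the interfering messages so that the interference is spread over a large set. The three ways of choosing this set lead to the Brunn–Minkowski inequality, to a version of it for nested averages (Lemma 4), and to Plünnecke's inequality.

**Power control.** Classical interference-limited power control is governed by the Perron eigenvalue of the power gains $g_{ij}^2$ [19]. Theorem 1(b) gives this role to the amplitude gains, with a converse over all codes. For example, if $g_{ij}=t$ for all $i\ne j$, then in the limit of Theorem 1(b),

$$C_{\max}=\ln\frac1{(d-1)t}+o(1),\qquad C_{\rm av}\ge\ln\frac1{\sqrt{d-1}\,t}-o(1).$$

Already with three links, each link loses at least half a bit in the limit. Condition (3) is an amplitude analogue of the condition in [8].

**Performance as a function of $d$.** In Theorem 2, the total power of independent interferers tends to zero, yet the maximal-error rate stays bounded as the SNR grows. With positive gains and $b=1$, it tends to exactly one bit per channel use.

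In the plane, interference powers are summable for $\beta>2$, whereas amplitudes are summable only for $\beta>4$. Theorem 3 shows that coding cannot lower the second threshold.

In Theorem 4 with $d=m^2$, the ratio of the two pre-log factors is at least $\sqrt d/(4\ln2d)$. The bounds already separate at $m=27$.

**Minimax and Bayesian estimation.** For a single link, the worst-case and Bayesian formulations are regarded as equivalent in the exponential scale [12]. By Lemma 1, their exponents in a network can differ by an arbitrarily large factor.

Determinism is essential here. Suppose each transmitter shares an independent, uniform cyclic shift of its message index with its receiver. Then an average-error code is reliable for every message tuple, on average over the shifts (see also [2]). Our results therefore also measure the value of dithering.

## 4 Proofs of Theorems 1–4

### 4.1 Achievability

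**Lemma 2.** *Suppose that in a prescribed set of time slots, transmitter $i$ uses an alphabet of $k$ symbols. Suppose that in each such slot, noiseless received values belonging to different symbols are at least $2\mu$ apart, whatever the other transmitters send. Let $p=\Pr\{|Z|\ge\mu\}<1/4$, where $Z$ is standard normal. Then link $i$ achieves*

$$(1-2p)\ln k-H_2(2p)$$

*nats per such slot under maximal error.*

*Proof.* A nearest-value symbol decision is correct whenever $|Z|<\mu$. Fix $p'\in(p,1/4)$. With probability tending to one, the fraction of wrong decisions is below $p'$ for all message tuples simultaneously. A Gilbert–Varshamov code of relative distance $2p'$ corrects these errors, and its rate is at least $(1-2p')\ln k-H_2(2p')$. Let $p'\downarrow p$. ∎

**Theorem 1(a).** Fix $\eta>0$ and put $\delta_i=1+\eta+\sum_jg_{ij}\xi_j$. Let codebook $i$ be a maximal subset of $\xi_iB$ with pairwise distances at least $2\delta_i\sqrt n$. Balls of that radius about the codewords cover $\xi_iB$, so there are at least $(\xi_i/2\delta_i)^n$ codewords.

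The interference has norm at most $\sqrt n\sum_jg_{ij}\xi_j$. Minimum-distance decoding is therefore correct whenever $\|\mathbf Z_i\|<(1+\eta)\sqrt n$. Letting $\eta\to0$ gives the rates $[\ln(s_i/2)]_+$, where $s_i=\xi_i/(1+\sum_jg_{ij}\xi_j)$. These are at least $[\ln(1+s_i)-\ln3]_+$.

**Theorem 1(b).** Write $\lambda=\lambda(G)$. Let $\boldsymbol\xi$ be the positive right eigenvector of $G$, scaled so that $\max_i\xi_i=\sqrt P$. Since $G_0$ is fixed, every $\xi_i\asymp\sqrt P$.

Fix $\eta\in(0,1)$. Transmitter $i$ uses $k=\lfloor(1-\eta)/\lambda\rfloor+1$ equally spaced points spanning $[-\xi_i,\xi_i]$. Half the spacing is at least $(1+\eta)\lambda\xi_i$, and the interference has magnitude at most $\lambda\xi_i$. Lemma 2 thus applies with

$$\mu=\eta\lambda\xi_i\asymp t^{1-\kappa/2}.$$

Since $\kappa>2$, we have $p\ln k\to0$. The rate is at least $\ln((1-\eta)/\lambda)-o(1)$, and $\eta$ is arbitrary.

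**Theorem 2.** Activate $\lfloor(1-\eta)d/(rb)\rfloor$ transmitters at a time, in cyclic rotation. Each uses $r+1$ equally spaced points spanning $[-\sqrt P,\sqrt P]$. Half the spacing is $\sqrt P/r$, and the interference is at most $(1-\eta)\sqrt P/r$. Lemma 2, with $\mu=\eta\sqrt P/r\to\infty$, gives the common rate $(1-\eta)\ln(1+r)/(rb)-o(1)$. Let $\eta\to0$.

The statement about $C_{\rm av}$ follows from (2) and $C_{\rm av}\le C(P)$.

**Theorem 3.** Put $\pi_0=\min\{1,P/16,1/(4\alpha)\}$. Use a deterministic schedule in which each subset of links is active for a fraction of time equal to its probability under independent activation with probability $\pi_0$. Active transmitters send $\pm4$, which respects the power constraint.

By Markov's inequality, $\sum_{j\text{ active}}g_{ij}\le1/2$ during at least half of the active time of link $i$. In these slots Lemma 2 applies with $k=2$ and $\mu=2$, and it gives more than $0.3$ nats per slot. Hence $C_{\max}\ge0.15\,\pi_0$.

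There are at most $8\ell$ grid points at distance $\ell$ from a given point. Therefore

$$\alpha=\begin{cases}O(1),&\beta>4,\\ O(\ln d),&\beta=4,\\ O(d^{1-\beta/4}),&\beta<4.\end{cases} \tag{5}$$

This gives all the lower bounds on $C_{\max}$. Also, $\sum_jg_{ij}^2=O(1)$ for $\beta>2$, so (2) gives $C_{\rm av}\asymp1$.

**Theorem 4.** We use digit expansions, in the manner of [6] and [18]. Below, the digits $e_{jl}$ are binary.

For maximal error, activate $m$ transmitters at a time, in rotation. Transmitter $j$ uses the symbols $2\mu m\sum_{l=0}^{L-1}e_{jl}(2m)^l$. The noiseless value at an active receiver $i$ is

$$2\mu\sum_{l=0}^{L-1}\Big(me_{il}+\sum_{j\ne i,\ j\text{ active}}e_{jl}\Big)(2m)^l.$$

Each bracket is at most $2m-1$, and it is at least $m$ exactly when $e_{il}=1$. Different symbols of transmitter $i$ thus give different multiples of $2\mu$. For fixed $\mu$, the power constraint allows $L=C(P)/\ln(2m)-O(1)$. Apply Lemma 2 with $k=2^L$, let $P\to\infty$, and then let $\mu\to\infty$.

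For average error, all transmitters use the inputs $X_j=m\sum_{l=0}^{L-1}e_{jl}(m+d)^l$, with independent uniform digits and $L=C(P)/\ln(m+d)-O(1)$. Random coding, with interference treated as noise, achieves $I(X_i;Y_i)$.

The noiseless output $U_i$ is an integer whose digits in base $m+d$ are $D_l=me_{il}+\sum_{j\ne i}e_{jl}$. Rounding $Y_i$ to the nearest integer shows that $H(U_i|Y_i)=O(1)$. Hence

$$I(X_i;Y_i)\ge L\,I(e_{i0};D_0)-O(1).$$

Let $\psi=\mathbf E\{2e_{i0}-1\,|\,D_0\}$. Pinsker's inequality gives $I(e_{i0};D_0)\ge\frac12\mathbf E\psi^2$. Moreover, $\mathbf E\psi^2$ is at least the squared correlation coefficient of $e_{i0}$ and $D_0$. This equals $m^2/(m^2+d-1)$, which is at least $1/2$ when $d\le m^2$. Thus $I(X_i;Y_i)\ge L/4-O(1)$, as claimed.

### 4.2 Converse

We use three classical results.

- **Brunn–Minkowski** [7]. For nonempty compact $E,F\subset\mathbb R^n$, we have $|E+F|^{1/n}\ge|E|^{1/n}+|F|^{1/n}$. In particular, log-volume is concave under Minkowski averaging.
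- **Minkowski's theorem** [16]. For convex bodies $K_l$, the volume $|\sum_lt_lK_l|$ is a homogeneous polynomial of degree $n$ in the variables $t_l\ge0$.
- **Plünnecke's inequality** [15]. Let $V,Q$ be finite nonempty subsets of an abelian group, with $\#(V+Q)\le\gamma\,\#V$. For every $m\ge1$ there is a nonempty $V'\subseteq V$ such that $\#(V'+Q+\dots+Q)\le\gamma^m\,\#V'$, where $Q$ appears $m$ times.

Fix a sequence of codes whose maximal error probability tends to zero. Let $A_j\subset\sqrt{P_j}\,B$ be codebook $j$, let $J_j$ be its message, and let $\mathbf X_j$ be the transmitted codeword. Write $\mathbf U_i=\mathbf Y_i-\mathbf Z_i$ for the noiseless signal at receiver $i$. All auxiliary random variables below are independent of the noise.

**Lemma 3.** *Give the messages any joint distribution under which $J_i$ is uniform. Let $\mathbf W$ be jointly distributed with them, with $\mathbf E\|\mathbf U_i-\mathbf W\|^2\le ns$. Then*

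$$nR_i\le I(J_i;\mathbf W)+nC(s)+o(n), \tag{6}$$

*where the $o(n)$ term depends only on the code sequence.*

*Proof.* Under any message distribution, the error probability is at most the maximal error probability. Fano's inequality therefore gives $nR_i\le I(J_i;\mathbf Y_i)+o(n)$. Furthermore,

$$I(J_i;\mathbf Y_i)\le I(J_i;\mathbf W)+I(J_i;\mathbf Y_i|\mathbf W)\le I(J_i;\mathbf W)+\mathsf h(\mathbf U_i-\mathbf W+\mathbf Z_i)-\mathsf h(\mathbf Z_i).$$

The last difference is at most $nC(s)$, by the Gaussian maximum-entropy bound. ∎

A different message distribution may be used for each receiver. We also note that if $\mathbf S$ is uniform on a compact set $T$ of positive volume and is independent of $J_i$, then

$$I(J_i;\mathbf X_i+\mathbf S)=\mathsf h(\mathbf X_i+\mathbf S)-\mathsf h(\mathbf S)\le\ln\frac{|A_i+T|}{|T|}. \tag{7}$$

#### Theorem 1

Given $c>0$, put $\rho_j=c+\sum_kg_{jk}\sqrt{P_k}$. Suppose that $c_0\ge0$ satisfies

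$$c_0+\sum_jg_{ij}\rho_j\le c\qquad\text{for all }i. \tag{8}$$

Define

$$v_j=\Big(\frac{|A_j+\rho_jB|}{|B|}\Big)^{1/n},\qquad T_i=cB+\sum_{j\ne i}h_{ij}A_j.$$

Note that $\rho_j\le v_j\le\rho_j+\sqrt{P_j}$. The power constraints and (8) give, respectively,

$$A_i+T_i\subseteq A_i+\rho_iB,\qquad T_i\supseteq c_0B+\sum_{j\ne i}h_{ij}(A_j+\rho_jB).$$

By Brunn–Minkowski, the second inclusion implies $(|T_i|/|B|)^{1/n}\ge c_0+\sum_jg_{ij}v_j$.

Let $\mathbf S$ be uniform on $T_i$ and independent of $J_i$. Choose the other messages so that their interference is the point of $\sum_{j\ne i}h_{ij}A_j$ nearest to $\mathbf S$. Then $\mathbf W=\mathbf X_i+\mathbf S$ is within distance $c\sqrt n$ of $\mathbf U_i$. Apply (6) and (7), and pass to a subsequence along which all the $v_j$ converge. The limits, again denoted by $v_j$, satisfy

$$e^{R_i-C(c^2)}\Big(c_0+\sum_jg_{ij}v_j\Big)\le v_i\qquad\text{for all }i. \tag{9}$$

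For part (a), take $c=2$ and $c_0=1$. Then (8) is the second condition in (3). The first condition gives $2\le v_i\le2+2\sqrt{P_i}$, so $\xi_i=v_i/2-1$ lies in $[0,\sqrt{P_i}]$. Since $v_j\ge\xi_j$, (9) yields

$$R_i\le C(4)+\ln\frac{2(1+\xi_i)}{1+\sum_jg_{ij}\xi_j}\le r_i(\boldsymbol\xi)+\tfrac12\ln20.$$

The bound extends to the closure of the achievable set, because $\boldsymbol\xi$ ranges over a compact set.

For part (b), take $c_0=0$ and $c=\alpha^2\sqrt P/(1-\alpha)$. Then $\sum_jg_{ij}\rho_j\le\alpha c+\alpha^2\sqrt P=c$, so (8) holds. For a common rate $R$, (9) says that $G\mathbf v\le e^{C(c^2)-R}\,\mathbf v$ componentwise, with $\mathbf v$ strictly positive. Hence $\lambda(G)\le e^{C(c^2)-R}$, which is (4). In the stated limit, $\alpha^4P\asymp t^{4-\kappa}\to0$. ∎

#### Theorems 2 and 3

Here we pass to the convex hulls of the codebooks. To handle interferers at many distances, we use nested groups of links.

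Let $\mathcal P_1,\dots,\mathcal P_L$ be partitions of the set of links, each refining the preceding one. Let $\mathcal P_l(i)$ be the cell containing $i$. For $\tau>0$, put

$$w_{ij}=\tau\sum_{l=1}^L\frac{\mathbf 1\{j\in\mathcal P_l(i)\}}{\#\mathcal P_l(i)},\qquad b=L\tau. \tag{10}$$

Every row of $(w_{ij})$, including its diagonal entry, sums to $b$. For $L=1$, the next lemma is related to the volume argument of Danzer and Grünbaum [4].

**Lemma 4.** *For convex bodies $K_1,\dots,K_d\subset\mathbb R^n$, let $T_i=\sum_jw_{ij}K_j$. Then for every $\theta>0$,*

$$\frac1d\sum_i\ln\frac{|\theta K_i+T_i|}{|T_i|}\le n\ln\Big(1+\frac\theta b\Big).$$

*Proof.* Let $\bar K_l(i)$ be the Minkowski average of the $K_j$ over $j\in\mathcal P_l(i)$, and put $\bar K_{L+1}(i)=K_i$. For nonzero $\mathbf t\ge0$, define

$$F(\mathbf t)=\frac1d\sum_i\ln\Big|\sum_{l=1}^{L+1}t_l\bar K_l(i)\Big|.$$

By Brunn–Minkowski, $F$ is concave. By Minkowski's theorem, it is continuous, it is smooth for $\mathbf t>0$, and it satisfies $\sum_lt_l\,\partial_lF=n$.

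Fix $\mathbf t>0$ and $k\le L$. Form $\mathbf t'$ by adding all the coordinates $t_l$ with $l>k$ to $t_k$, and then setting those coordinates to zero. Averaging over $i$ in a cell of $\mathcal P_k$ leaves $\bar K_l(i)$ unchanged for $l\le k$. It replaces $\bar K_l(i)$ by $\bar K_k(i)$ for $l>k$. Brunn–Minkowski therefore gives $F(\mathbf t)\le F(\mathbf t')$. By concavity,

$$0\le F(\mathbf t')-F(\mathbf t)\le\sum_{l>k}t_l\big(\partial_kF(\mathbf t)-\partial_lF(\mathbf t)\big).$$

Backward induction on $k$ now shows that $\partial_kF\ge\partial_{L+1}F$ for all $k$. Consequently $\partial_{L+1}F\le n/\sum_lt_l$. Set $t_1=\dots=t_L=\tau$, and integrate over $t_{L+1}\in(0,\theta]$. ∎

**Proposition 1.** *Let $P_i=P$, and suppose that the weights (10) satisfy $w_{ij}\le g_{ij}$ for all $i\ne j$. Put*

$$s=4P\max_i\Big(w_{ii}^2+\sum_{j\ne i}w_{ij}g_{ij}\Big).$$

*Then $C_{\max}\le\ln(1+1/b)+C(s)$ if the gains are nonnegative. For arbitrary signs, $C_{\max}\le\operatorname{arccosh}(1+1/b)+C(s)$.*

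*Proof.* Translate each codebook so that it contains the origin. This shifts every channel output by a known vector, and all codewords now have norm at most $2\sqrt{nP}$. Fix $\delta>0$. Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $h_{ij}$, with $\sigma_{ij}=1$ if $h_{ij}=0$ or $i=j$. Define

$$K_j=\operatorname{conv}(A_j)+\delta B,\qquad \Lambda_i=\sum_jw_{ij}\sigma_{ij}K_j.$$

*Step 1: the interferers can imitate any point of $\Lambda_i$.* We use the probabilistic form of the Shapley–Folkman argument [3]. Let $\mathbf V$ be a random point of $\Lambda_i$, possibly dependent on $J_i$. Write, measurably,

$$\mathbf V=\sum_jw_{ij}\sigma_{ij}\mathbf c_j+\mathbf e,\qquad\mathbf c_j\in\operatorname{conv}(A_j),\qquad\|\mathbf e\|\le b\delta\sqrt n.$$

Given $(J_i,\mathbf V)$, choose the other messages independently as follows. With probability $w_{ij}/g_{ij}$ (read as zero if $g_{ij}=0$), transmitter $j$ sends a random codeword with mean $\mathbf c_j$. Otherwise it sends the zero codeword.

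Then $h_{ij}\mathbf X_j$ has conditional mean $w_{ij}\sigma_{ij}\mathbf c_j$, and its conditional second moment is at most $4nPw_{ij}g_{ij}$. We have

$$\mathbf U_i-\mathbf X_i-\mathbf V=\sum_{j\ne i}\big(h_{ij}\mathbf X_j-w_{ij}\sigma_{ij}\mathbf c_j\big)-w_{ii}\mathbf c_i-\mathbf e.$$

The terms in the sum are conditionally independent and centered. The mean square norm of the left side is therefore at most $ns_\delta$, where $s_\delta=(\sqrt s+b\delta)^2$. By Lemma 3,

$$nR_i\le I(J_i;\mathbf X_i+\mathbf V)+nC(s_\delta)+o(n). \tag{11}$$

*Step 2: nonnegative gains.* Here $\Lambda_i=\sum_jw_{ij}K_j$. Take $\mathbf V$ uniform on $\Lambda_i$ and independent of $J_i$. By (7), the information in (11) is at most $\ln(|K_i+\Lambda_i|/|\Lambda_i|)$. Average over $i$, apply Lemma 4 with $\theta=1$, and let $n\to\infty$ and then $\delta\to0$.

*Step 3: arbitrary signs.* Put $D_j=K_j-K_j$. The set

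$$T_i=\Lambda_i-\Lambda_i=\sum_jw_{ij}D_j$$

is symmetric and does not depend on the signs. Fix $\eta\in(0,1)$. Take $\mathbf S$ uniform on $\eta T_i$ and $\mathbf S'$ uniform on $(1-\eta)\Lambda_i$, with $J_i,\mathbf S,\mathbf S'$ independent.

Write $\mathbf S=\eta(\mathbf p-\mathbf p')$, where $\mathbf p,\mathbf p'\in\Lambda_i$ are measurable functions of $\mathbf S$. By convexity, both $\mathbf V=\eta\mathbf p+\mathbf S'$ and $\mathbf V'=\eta\mathbf p'+\mathbf S'$ lie in $\Lambda_i$. Since $\mathbf X_i+\mathbf V=(\mathbf X_i+\mathbf S)+\mathbf V'$, the chain rule gives

$$\begin{aligned}I(J_i;\mathbf X_i+\mathbf V)&\le I(J_i;\mathbf X_i+\mathbf S)+\mathsf h(\mathbf V')-\mathsf h(\mathbf S')\\&\le\ln\frac{|K_i+\eta T_i|}{|\eta T_i|}-n\ln(1-\eta).\end{aligned}$$

The sets $K_i+\eta T_i$ and $-K_i+\eta T_i$ have equal volumes. By Brunn–Minkowski, their average $\frac12D_i+\eta T_i$ has at least that volume. Apply Lemma 4 to the bodies $D_j$, with $\theta=1/(2\eta)$. Together with (11), this gives

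$$C_{\max}\le C(s)+\ln\frac{1+y/\eta}{1-\eta},\qquad y=\frac1{2b}.$$

The fraction equals $y/\eta+(1+y)/(1-\eta)$. Its minimum over $\eta$ is $(\sqrt y+\sqrt{1+y})^2$, whose logarithm is $\operatorname{arccosh}(1+1/b)$. ∎

For Theorem 2, take $L=1$, a single cell, and $\tau=b$. Then $w_{ij}=b/d$ and $s=4b^2P/d$, which proves the stated upper bounds.

For Theorem 3, the case $\beta>4$ needs only $C_{\max}\le C(P)$. Two cases remain.

- **$2<\beta<4$.** Take $L=1$, a single cell, and $\tau=c_1d^{1-\beta/4}$. Then $w_{ij}=c_1N^{-\beta/2}\le g_{ij}$ for $i\ne j$. We have $b\asymp d^{1-\beta/4}$, and (5) gives $s=O(d^{1-\beta/2})$.

- **$\beta=4$.** Let $\mathcal P_l$ be the partition into aligned squares of side $N/2^{l-1}$, for $1\le l\le L=\lceil\frac12\log_2N\rceil$. Take $\tau=3c_1/4$. If the smallest of these squares containing both $i$ and $j$ has side $\ell$, then $w_{ij}\le\frac43\tau\ell^{-2}=c_1\ell^{-2}$. For $i\ne j$, this is at most $g_{ij}$. All the sides are at least $\sqrt N$, so every $w_{ij}\le c_1/N$. Thus $b\asymp\ln d$, and (5) gives $s=O((\ln N)/N)$.

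In both cases $b\to\infty$ and $s\to0$. The arbitrary-sign bound of Proposition 1 therefore gives $C_{\max}\to0$, which proves part (a).

For positive gains, Proposition 1 gives $C_{\max}\le1/b+s/2$. We have $s=O(1/b)$ when $\beta=4$. For $\beta<4$, the same holds if $1-\beta/2\le\beta/4-1$, that is, if $\beta\ge8/3$. This proves part (b). ∎

#### Theorem 4

Let $\mathbf Q_j\in\mathbb Z^n$ be $\mathbf X_j/m$, rounded coordinatewise to the nearest integer. Let $Q_j$ be its set of possible values. Define

$$V_0=\{\mathbf 0\},\qquad V_i=Q_1+\dots+Q_i,\qquad\gamma_i=\frac{\#V_i}{\#V_{i-1}}.$$

Fix $i$. By Plünnecke's inequality, there is a nonempty $V'\subseteq V_{i-1}$ whose sum with $m$ copies of $Q_i$ has at most $\gamma_i^m\,\#V'$ elements.

Choose the messages $J_1,\dots,J_{i-1}$, independently of $J_i$, so that $\mathbf Q_1+\dots+\mathbf Q_{i-1}$ is uniform on $V'$. Fix the messages of the links $j>i$. Put

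$$\mathbf W=m\mathbf Q_i+\sum_{j\ne i}\mathbf Q_j.$$

Every coordinate of $\mathbf U_i-\mathbf W$ has magnitude at most $(m+d-1)/2\le d$.

The vector $m\mathbf Q_i$ belongs to the sum of $m$ copies of $Q_i$. Hence $\mathbf W$ takes at most $\gamma_i^m\,\#V'$ values, whereas $H(\mathbf W|J_i)=\ln\#V'$. It follows that $I(J_i;\mathbf W)\le m\ln\gamma_i$. Apply Lemma 3 and sum over $i$. The logarithms telescope, giving

$$n\sum_iR_i\le m\ln\#V_d+nd\,C(d^2)+o(n).$$

The unit cubes centered at the points of $V_d$ have disjoint interiors and lie in $d(\sqrt P+1)B$. Since $|B|\le(2\pi e)^{n/2}$, we obtain

$$\sum_iR_i\le m\ln\Big(\sqrt{2\pi e}\,d\,(\sqrt P+1)\Big)+d\,C(d^2)=m\,C(P)+O(1).$$

This completes the proof. ∎

## 5 Summary and Outlook

With deterministic modulators and a worst-case outage constraint, weak-noise estimation over an interference channel is governed by maximal-error capacity. In the regimes studied here, this capacity depends on sums of interfering amplitudes. We obtained the entire region to within an absolute constant under condition (3), and asymptotically exact common rates in two limits. We also showed that requiring reliability for every message tuple doubles the critical path-loss exponent in the plane, and that it can remove almost all of the degrees of freedom.

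Several gaps remain.

- The maximal-error bounds of Theorem 4 differ by the factor $\log_2(2m)$.
- The limit in Theorem 2 is determined exactly only for positive gains and integer $1/b$.
- For $\beta\le4$, Theorem 3 gives the exact order of $C_{\max}$ only for positive gains and $\beta\ge8/3$.

The last gap has two sources. For $\beta<8/3$, the error made in replacing codebooks by their convex hulls dominates our bound. For arbitrary signs, Proposition 1 decays as $b^{-1/2}$, and we do not know whether this can be improved to $b^{-1}$. It would also be of interest to find the smallest number of links for which the two error criteria give different degrees of freedom.
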